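# Independent Sets in Almost Bipartite Graphs: Super-Polylogarithmic Hardness and Lasserre Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for finding independent sets in graphs that are very nearly 2-colorable. For some constant $c>0$, it is quasi-NP-hard to distinguish $n$-vertex graphs that become bipartite after deleting a $(\log n)^{-c}$ fraction of the vertices from graphs with no independent set of size $n/2^{(\log n)^c}$. It follows that Vertex Cover is quasi-NP-hard to approximate within $2-(\log n)^{-c}$. The same gap holds unconditionally for the Lasserre relaxation of Independent Set at level $2^{(\log n)^{1-\tau}}$, for any fixed $\tau>0$ and with $c$ depending on $\tau$. For exact 3-colorability we prove a weaker bound by a separate argument: level $k$ of the Lasserre relaxation of 3-coloring is feasible for some graphs of chromatic number $\Omega(\log n/\log(k\log n))$.

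## 1 Introduction

Chlamtac [8] showed that a constant level of the Lasserre hierarchy can improve on basic semidefinite programming (SDP). His examples were coloring 3-colorable graphs, and finding independent sets in 3-uniform hypergraphs in which nearly half the vertices are independent. Both algorithms round the third level of one relaxation of Independent Set. His coloring bound of $O(n^{0.2072})$ has since been lowered several times, recently to $O(n^{0.1537})$ [9]. We ask how much more the same relaxations can deliver at higher levels.

Consider a very favorable input: a graph that is bipartite apart from an $\varepsilon$ fraction of its vertices. For fixed small $\varepsilon$, SDP rounding finds an independent set of size $n^{1-O(\varepsilon)}$ [16, 1]. A polynomial loss is unavoidable for the basic SDP [7, 11]. However, the Frankl–Rödl graphs that witness this are refuted at a constant Lasserre level when their noise rate is constant [17].

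The known hardness results for graphs in which a constant fraction of the vertices is independent are far from polynomial. Khot and Regev [20] and Bansal and Khot [4] showed, under the Unique Games Conjecture, that one cannot find an independent set of constant density in an almost bipartite graph. Fei, Minzer and Wang [12] recently proved that coloring 3-colorable graphs with any constant number of colors is NP-hard. The super-constant form of their result gives an iterated logarithm. A preprint of OpenAI [25] rules out independent sets of any fixed density in 3-colorable graphs. Factors of the form $2^{(\log n)^{\Omega(1)}}$ are known for hypergraphs [21].

Our main result gives such a factor for graphs, and even for almost bipartite graphs with $\varepsilon=(\log n)^{-c}$. Unless NP has quasi-polynomial time algorithms, one cannot find an independent set of size $n/2^{(\log n)^c}$ in them in polynomial time. Under the same assumption, Vertex Cover cannot be approximated within $2-(\log n)^{-c}$. Up to the value of $c$, this matches the ratio $2-\Theta((\log n)^{-1/2})$ of Karakostas [15]. The reduction starts from ordinary Label Cover, and it also yields unconditional Lasserre gaps. We claim no novelty for constant gaps. The contribution is that the reduction reaches density $e^{-h}$ with only $\mathrm{poly}(h)$ in the exponent of its size.

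This construction leaves a few vertices uncolored, and we have not been able to remove that defect. So it does not give a $2^{(\log n)^c}$ bound for exactly 3-colorable graphs. For the exact 3-coloring relaxation of [8], we instead prove an integrality gap of $\Omega(\log n/\log\log n)$ at every polylogarithmic level. That result concerns the relaxation only and is not a hardness result.

Several ingredients have precedents. Our graph is a relative of the Borsuk-type graphs in [11]. Gaussian encodings of labels appear in Khot and Moshkovitz [19], and shortening the long code is the theme of [5]. Our label vectors are random Fourier features [27]. Hiding a few coordinates of a repeated game goes back to Feige and Kilian [10] and is central to [18]. We pass Lasserre solutions through reductions as Tulsiani does [30]. The coloring bound follows the topological method of Lovász [23] and the circle-valued view of 3-colorings in [22].

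Section 2 recalls the relaxations and the tools we cite. Section 3 treats independent sets, and Section 4 treats coloring. Appendix A proves a standard lemma on linear equations in the form we need.

## 2 SDP relaxations and preliminaries

### 2.1 Relaxations for Independent Set and 3-coloring

We use the relaxations of [8]. For a graph $G$ and $k\ge2$, a solution of $IS_k(G)$ has a vector $v_I$ for each set $I$ of at most $k$ vertices. It must satisfy three conditions: $v_\emptyset$ is a unit vector, $v_I\cdot v_J$ depends only on $I\cup J$, and $v_e=0$ for every edge $e$. The maximum of $\sum_i\|v_i\|^2$ is denoted MAX-IS$_k(G)$.

Let $G'$ be the Cartesian product of $G$ with a triangle, so that its independent sets are the partial 3-colorings of $G$. A solution of $3COL_k(G)$ is a solution of $IS_k(G')$ in which the three vectors of each vertex sum to $v_\emptyset$, and whose inner products are invariant under permuting the colors.

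### 2.2 Local solutions

**Definition 1.** An *$r$-local solution* of a system of equations is a family of distributions $\mu_S$, one on the assignments to each set $S$ of at most $2r$ variables, with the following properties.

1. The distributions are consistent under restriction.
2. Assignments in the support of $\mu_S$ satisfy every equation whose variables lie in $S$.
3. The matrix $(\mu(A\cap B))_{A,B}$, indexed by events on at most $r$ variables, is positive semidefinite.

**Lemma 2.** *Fix an $r$-local solution. Suppose that each vertex $i$ of a graph $G$ has an event $A_i$ on at most $r/k$ variables, and that $\mu(A_i\cap A_j)=0$ for every edge $ij$. Then $IS_k(G)$ has a solution with $\|v_i\|^2=\mu(A_i)$.*

*Proof.* Let $v_I$ be the Gram vector of the event $\bigcap_{i\in I}A_i$. □

**Theorem 3** ([13, 29])**.** *For all large $m$ there is a system of $O(m)$ parity equations on $m$ variables, each equation involving three variables, which has an $\Omega(m)$-local solution although no assignment satisfies more than $2/3$ of the equations.*

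### 2.3 Label Cover

A Label Cover instance $\Psi$ consists of a bipartite multigraph with edge set $E$ and a nonempty relation $\Pi_e\subseteq[R]^2$ for each edge. Its value $\mathrm{val}(\Psi)$ is the largest fraction of edges satisfied by a labeling of the vertices.

**Theorem 4** ([2, 3, 28])**.** *If an instance has bounded alphabet and value bounded away from 1, its $\ell$-fold parallel repetition has value $2^{-\Omega(\ell)}$. A 3SAT formula of size $m$ can be reduced in time $m^{O(\ell)}$ to an instance with $R=2^{O(\ell)}$, whose value is 1 if the formula is satisfiable and $2^{-\Omega(\ell)}$ otherwise.*

### 2.4 Gaussian vectors

We use the following standard facts; see [6] and, for part 2, Pisier [26]. Part 3 is Bessel's inequality.

**Lemma 5.** *Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and let $f$ be $L$-Lipschitz.*

1. $\Pr[|f(\zeta)-\mathbb Ef(\zeta)|\ge a]\le2e^{-a^2/2L^2}$.
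2. *For $q\ge1$, $\ \mathbb E|f(\zeta)-f(\zeta')|^q\le(\frac\pi2\sqrt q)^q\,\mathbb E\|\nabla f(\zeta)\|^q$.*
3. *For square-integrable $g$, $\ \|\mathbb E[g(\zeta)\zeta]\|^2\le\mathbb Eg(\zeta)^2$.*
4. *If $T$ is a finite set of vectors of length at most $a$, then $\mathbb E\max_{v\in T}|\zeta\cdot v|\le a\sqrt{2\ln(2|T|)}$.*

## 3 Independent sets in almost bipartite graphs

**Theorem 6.** *Let $h$ be a sufficiently large integer, and let $\Psi$ be a Label Cover instance with $R\le2^h$. One can construct, in time $\mathrm{poly}(n)$, a graph $G$ on $n\le|E|^{h^{100}}2^{h^{401}}$ vertices such that:*

1. *If $\mathrm{val}(\Psi)=1$, then $G$ has two disjoint independent sets, each of size at least $(1-1/h)n/2$.*
2. *If $\mathrm{val}(\Psi)<h^{-11}$, then every independent set of $G$ has size less than $3e^{-h}n$.*

We have not optimized the exponents.

**Corollary 7.** *Let $c=1/402$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm distinguishes graphs with two disjoint independent sets of size at least $(1-(\log n)^{-c})n/2$ from graphs with no independent set of size $n/2^{(\log n)^c}$. Under the same assumption, Vertex Cover cannot be approximated within $2-(\log n)^{-c}$.*

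*Proof.* Apply Theorems 4 and 6 with $h=\lceil\log m\rceil$ and $\ell=\Theta(\log h)$. Then $\log n\le2h^{401}$, so $h\ge3(\log n)^c$ for large $m$. The minimum vertex covers in the two cases differ by a factor of at least $2(1-3e^{-h})/(1+1/h)>2-3/h$. □

**Theorem 8.** *For every $\tau\in(0,1)$ there are $c>0$ and arbitrarily large $n$-vertex graphs $G$, with no independent set of size $n/2^{(\log n)^c}$, such that for all $2\le k\le2^{(\log n)^{1-\tau}}$,*
$$\text{MAX-IS}_k(G)\ge(1-(\log n)^{-c})\,n/2,\qquad \text{MAX-IS}_k(G')\ge(1-(\log n)^{-c})\,n .$$

### 3.1 Overview of analysis

A vertex of $G$ is a real function of the labels of many Label Cover vertices. Each label has an adjustable weight, and even at full weight it has little effect on the function. Two functions are adjacent when they are nearly negatives of each other on all legal labelings. Given a satisfying labeling, the sign of the function is therefore a 2-coloring of all vertices except those whose value is near zero.

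The distance to an independent set is Lipschitz in the maximum norm over labelings. Its gradient is thus a signed convex combination of labelings. If the set is large, a smoothed gradient correlates with some labeling, and this gives a short list of labels for each coordinate.

The list for one endpoint of an edge might depend on the other endpoint. To remove this dependence, we lower the weight of the other endpoint to zero. This changes the function greatly in the maximum norm. The main point (Lemma 13) is that, for an average coordinate, it hardly changes the list.

### 3.2 The construction

Set
$$\varepsilon=h^{-1},\quad\delta=e^{-h},\quad\sigma=h^{-2},\quad\alpha=h^{-5},\quad\theta=h^{-15},\quad N=h^{100},\quad d=2N,\quad M=2d^4 .$$
Asymptotic notation refers to $h\to\infty$. For $t\in[-1,1]^d$ write $t_i^+=\max(t_i,0)$. For $z,z'\in[R]^d$ let
$$K_t(z,z')=\prod_{i:\,z_i\ne z'_i}\cos^2(\theta t_i^+).$$

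**Lemma 9.** *In time $2^{O(dh)}$ one can find formulas for unit vectors $\phi_t(z),\psi_{t,i}(z)\in\mathbb R^M$, for $t\in[-1,1]^d$, $z\in[R]^d$ and $i\in[d]$, such that:*

1. *They are $2\theta$-Lipschitz in $t$ and depend on $t$ only through $t^+$. If $t_i\le0$, then $\phi_t(z)$ does not depend on $z_i$.*
2. *Up to an additive error of $1/d$,*
$$\phi_t(z')\cdot\phi_t(z)=K_t(z,z'),\qquad \phi_t(z')\cdot\psi_{t,i}(z)=\sin(\theta t_i^+)\,K_t(z,z')\,\mathbf 1[z_i=z'_i].$$
3. *Let $\Lambda(X)$ be the largest Lipschitz constant of $t\mapsto X\cdot\phi_t(z)$ over all $z$. For standard Gaussian $X$, we have $\mathbb E\Lambda(X)^2\le h^2\theta^2d$ and $\Pr[\Lambda(X)>h\theta\sqrt d]\le e^{-d}$.*

*Proof.* Identify the labels with distinct nonzero elements of $\mathbb F_2^{h+1}$. For $y\in(\mathbb F_2^{h+1})^d$ put $\chi_{i,a}(y)=(-1)^{a\cdot y_i}$. With $\iota=\sqrt{-1}$, define unimodular functions of $y$ by
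$$\Phi_{t,z}=\exp\Big(\iota\theta\sum_lt_l^+\chi_{l,z_l}\Big),\qquad \Phi^{(i)}_{t,z}=\iota\chi_{i,z_i}\exp\Big(\iota\theta\sum_{l\ne i}t_l^+\chi_{l,z_l}\Big).$$
Under uniform $y$, the signs for different $i$ are independent, and those for the same $i$ are pairwise independent. So $\Phi$ and $\Phi^{(i)}$ satisfy the identities of part 2 exactly.

Sample $d^4$ values of $y$. Let $\phi$ and $\psi$ be the normalized restrictions of $\Phi$ and $\Phi^{(i)}$ to the sample, viewed in $\mathbb C^{d^4}=\mathbb R^M$. We require part 2, and also that $\chi_{i,a}\chi_{l,b}$ have sample mean at most $1/d$ in absolute value whenever $i\ne l$.

It suffices to achieve error $1/2d$ for $t$ in a grid of mesh $d^{-3}$. This asks us to estimate the means of $2^{O(dh)}$ functions bounded by 1. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-d^2/8}$. A good sample therefore exists, and the method of conditional expectations finds one.

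For $t\in[0,1]^d$, the derivative of $\phi_t(z)$ in a direction $s$ has squared length
$$\theta^2\,\mathrm{avg}_y\Big(\sum_is_i\chi_{i,z_i}\Big)^2\le\theta^2\big(\|s\|^2+\|s\|_1^2/d\big)\le2\theta^2\|s\|^2 .$$
The same bound holds for $\psi$, which proves part 1.

Over all $t$, $z$ and unit $s$, these derivatives have a $1/M$-net of size $2^{O(dh)}$. Lemma 5(4) gives $\mathbb E\Lambda=O(\theta\sqrt{dh})$. Since $\Lambda$ is a $2\theta$-Lipschitz seminorm, part 3 follows from Lemma 5(1). □

**Points.** A *position* is a pair $p=(\mathbf e,t)$ with $\mathbf e\in E^N$ and $t\in[-1,1]^d$. It has $d$ *slots*. Slots $2j-1$ and $2j$ form *block* $j$, and they hold the left and right endpoints of $e_j$. We write $i'$ for the other slot in the block of $i$.

A tuple $z\in[R]^d$ is *legal* for $\mathbf e$ if $(z_{2j-1},z_{2j})\in\Pi_{e_j}$ for all $j$. Two positions are *twins* if they have the same $t$ and hold the same vertex in every slot with $t_i>0$.

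A *point* is a pair $a=(p,X)$ with $X\in\mathbb R^M$, and we write $-a=(p,-X)$. A random point has $p$ uniform and $X$ standard Gaussian. For two points with the same $\mathbf e$, put
$$\Delta\big((\mathbf e,t,X),(\mathbf e,\tilde t,\tilde X)\big)=\max_{z\text{ legal}}\big|X\cdot\phi_t(z)-\tilde X\cdot\phi_{\tilde t}(z)\big| .$$

A point is *bounded* if $\|X\|_\infty\le M$. A *grid point* is a bounded point in which all coordinates of $t$ and $X$ are multiples of $M^{-3}$. Rounding a bounded point to the nearest grid point moves it by at most $\kappa=2/M$ in $\Delta$.

Link every two grid points with the same $\mathbf e$ by a link of length $\Delta$. Link grid points $(p,X)$ and $(\tilde p,X)$ by a link of length 0 if $p$ and $\tilde p$ are twins. Let $\mathrm{dist}$ be the resulting shortest-path distance. Negation is an isometry of it.

**The graph.** Let $T$ be the number of grid points. Let $\omega(a)$ be the probability that a random point is bounded and rounds to $a$.

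- The vertices of $G$ are copies of grid points. The number of copies of $a$ lies between $\omega(a)T/\delta-2$ and $\omega(a)T/\delta$, and is the same for $-a$.
- Two distinct vertices, copies of $a$ and $b$, are adjacent if $\mathrm{dist}(a,-b)\le2\varepsilon$.

Thus $(1-3\delta)T/\delta\le n\le T/\delta$, and $T=|E|^N2^{\Theta(M\log M)}$. This gives the size bound. Finite precision suffices for the construction, since the analysis needs only the edges with $\mathrm{dist}(a,-b)\le\varepsilon$.

*Proof of Theorem 6(1).* A satisfying labeling gives a legal tuple $z(\mathbf e)$ for every $\mathbf e$. Let
$$x(\mathbf e,t,X)=X\cdot\phi_t(z(\mathbf e)).$$
Along any link, $x$ changes by at most the length of the link. Hence
$$|x(a)+x(b)|\le\mathrm{dist}(a,-b).\tag{1}$$
So the vertices with $x>\varepsilon$ and those with $x<-\varepsilon$ form independent sets, and these have equal size. At each position $x$ is a standard normal variable. The remaining vertices therefore number at most $0.8(\varepsilon+\kappa)T/\delta\le\varepsilon n$. □

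*Proof of Theorem 8, given Theorem 6(2).* Take the system of Theorem 3. Its equation-versus-variable game has value at most $8/9$. Let $\Psi$ be the $\ell$-fold repetition of this game, with $\ell=\Theta(\log h)$ chosen so that $\mathrm{val}(\Psi)<h^{-11}$. Choose $m=\Theta(k\ell N)$ so that there is a $3k\ell N$-local solution.

Now $x(a)$ is a function of at most $3\ell N$ variables, and the local distributions produce only legal tuples. Across one link, $x$ changes by at most the length of the link with probability 1. This extends along paths by induction, using the joint distribution of three points at a time. So (1) holds with probability 1.

Apply Lemma 2 to the events $x(a)>\varepsilon$ for $G$. For $G'$, use these events for the first color, the events $x(a)<-\varepsilon$ for the second, and empty events for the third. The count in the preceding proof is valid for each $\mathbf e$ and every legal tuple. Hence the two objective values are at least $(1-\varepsilon)n/2$ and $(1-\varepsilon)n$.

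Finally take $k=2^{h^D}$ for a constant $D\ge300$. Then $\log n\le h^{D+102}$. Choose $D$ with $D/(D+102)\ge1-\tau$, and let $c=1/(D+102)$. □

### 3.3 From an independent set to a gradient

It remains to prove Theorem 6(2). Suppose that $G$ has an independent set of size at least $3\delta n\ge2T$. Let $A$ be the set of grid points with at least two copies in it. These account for at least $T$ vertices, so $\omega(A)\ge\delta$. Also $\mathrm{dist}(a,-b)>\varepsilon$ for all $a,b\in A$, including $a=b$.

On grid points put $F(a)=\min(\varepsilon,\mathrm{dist}(a,A))$. Then $F=0$ on $A$ and $F=\varepsilon$ on $-A$. Extend $F$ to all points by
$$F(b)=\min\Big(\varepsilon,\ \min_a\big(F(a)+\Delta(a,b)\big)\Big),$$
where $a$ ranges over the grid points with the same $\mathbf e$ as $b$. The extension is 1-Lipschitz for $\Delta$. Rounding preserves twins, so $|F(p,X)-F(\tilde p,X)|\le2\kappa$ for twins $p,\tilde p$ whenever $\|X\|_\infty\le M$.

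Let $\rho=\sqrt{1-\sigma^2}$, and define
$$f(p,X)=\mathbb E_\zeta F(p,\rho X+\sigma\zeta),$$
$$u(p,X)=\mathbb E_\zeta(\nabla_XF)(p,\rho X+\sigma\zeta)=\sigma^{-1}\,\mathbb E_\zeta\big[F(p,\rho X+\sigma\zeta)\,\zeta\big].$$
The last equality is Gaussian integration by parts. Note that $\nabla_Xf=\rho u$.

**Lemma 10.** *There is an $X$ for which $u(p)=u(p,X)$ has the following properties.*

1. *For every $p$, we have $u(p)=\sum_{z\text{ legal}}c(z)\phi_t(z)$ for some coefficients with $\sum_z|c(z)|\le1$.*
2. *$\|u(p)\|\ge h^{-2}$ for at least an $h^{-2h}/2$ fraction of the positions.*
3. *For each $\mathbf e$, the map $t\mapsto u(\mathbf e,t)$ is $2h^3\theta\sqrt d$-Lipschitz.*
4. *$\|u(p)-u(\tilde p)\|\le1/d$ for twins $p,\tilde p$.*

*Proof.* Wherever the gradient exists, $\nabla_XF\cdot Y\le\max_{z\text{ legal}}|Y\cdot\phi_t(z)|$ for all $Y$. So $\nabla_XF$ lies in the convex hull of the vectors $\pm\phi_t(z)$ with $z$ legal. Its average $u$ does too. This gives part 1 for every $X$.

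Let $\omega_p$ be the Gaussian measure of those $Y$ for which $(p,Y)$ is bounded and rounds into $A$. Then $\mathbb E_p\omega_p\ge\delta$. For Gaussian $X$, the vector $Y=\rho X+\sigma\zeta$ is standard Gaussian. By Lemma 5(1), $|F(p,Y)-f(p,X)|\le\varepsilon/4$ except with probability $2e^{-h^2/32}\le\delta/2$.

Hence each of the events $f(p,X)\le\varepsilon/3$ and $f(p,X)\ge2\varepsilon/3$ has probability at least $\omega_p-\delta/2$. By convexity, for random $p$ and independent $X,X'$,
$$\Pr\big[|f(p,X)-f(p,X')|\ge\varepsilon/3\big]\ge\delta^2/4 .$$
Lemma 5(2) with $q=h$ now gives
$$\big(\mathbb E\|u\|^h\big)^{1/h}\ge\frac{(\varepsilon/3)(\delta^2/4)^{1/h}}{\frac\pi2\sqrt h}=\Omega(h^{-3/2})\ge2h^{-2}.$$
Since $\|u\|\le1$, it follows that $\Pr_{p,X}[\|u\|\ge h^{-2}]\ge h^{-2h}$.

Except with probability $2e^{-d}$, we have $\Lambda(X)\le h\theta\sqrt d$ and $\|X\|_\infty\le M/2$. Fix such an $X$ that also satisfies part 2.

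Changing $t$ to $\tilde t$ changes $F(p,\rho X+\sigma\zeta)$ by at most $(\Lambda(X)+\Lambda(\zeta))\|t-\tilde t\|$. Lemmas 5(3) and 9(3) then give part 3.

Finally, $\rho X+\sigma\zeta$ has maximum norm at most $M$ except with probability $\kappa^2$. For twins, Lemma 5(3) therefore gives $\|u(p)-u(\tilde p)\|\le3\kappa/\sigma\le1/d$. □

### 3.4 From the gradient to a labeling

Call slot $i$ *heavy* at $p$ if $t_i\ge1/2$. For every $z\in[R]^d$, legal or not, every heavy slot $i$ and every label $a$, define
$$s(p,z)=|u(p)\cdot\phi_t(z)|,\qquad g_i(p,z)=\frac{|u(p)\cdot\psi_{t,i}(z)|}{\sin(\theta t_i)},$$
$$H(p)=\max_zs(p,z),\qquad w_i(p,a)=\max\Big(\alpha,\ \max_{z:\,z_i=a}\min\big(s(p,z),\,2g_i(p,z)\big)\Big).$$
We think of $s$ as the score of a tuple and of $w_i$ as the score of a label in slot $i$.

Put $L=3h^3\theta\sqrt d$. A heavy slot has $\sin(\theta t_i)\ge\theta/3$, so Lemmas 9 and 10 give the following.

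- The functions $s$ and $H$ are $L$-Lipschitz in $t$.
- The function $w_i$ is Lipschitz on its domain, with constant at most $6L/\theta$ in the coordinate $t_{i'}$.
- Between twins, $H$ changes by at most $1/d$, and $w_i$ by at most $6/(\theta d)<\alpha$.
- $H(p)\ge\|u(p)\|^2$, because $\|u\|^2=\sum_zc(z)\,u\cdot\phi_t(z)$.

Let $\nu(z)=|c(z)|$. This is a measure of mass at most 1 on the legal tuples. By Lemma 9(2),
$$s(p,z)=\Big|\sum_{z'}c(z')K_t(z,z')\Big|\pm\frac1d,\qquad g_i(p,z)=\Big|\sum_{z':\,z'_i=z_i}c(z')K_t(z,z')\Big|\pm\frac3{\theta d}.\tag{2}$$
Both error terms are $o(\alpha)$.

**Lemma 11.** *For a heavy slot $i$, at most $3/\alpha$ labels $a$ have $w_i(p,a)>\alpha$.*

*Proof.* For such a label, some $z$ with $z_i=a$ has $g_i(p,z)>\alpha/2$. By (2), $\nu\{z':z'_i=a\}\ge\alpha/3$. □

The next lemma shows that a few tuples determine the scores in almost all slots at once.

**Lemma 12.** *At each position $p$ there are at most $2/\alpha$ tuples $z^1,z^2,\dots$, and at most $60h^{41}$ exceptional slots, such that every heavy, non-exceptional slot $i$ satisfies*
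$$w_i(p,a)=\max\Big(\alpha,\max_{r:\,z^r_i=a}s(p,z^r)\Big)\ \text{ for all }a,\qquad 2g_i(p,z^r)>s(p,z^r)\ \text{ for all }r.$$
*If $H(p)\ge\alpha$, then $s(p,z^1)=H(p)$, and $z^1$ satisfies the constraint of every block whose two slots are heavy and non-exceptional.*

*Proof.* Measure the distance between two tuples by the number of heavy slots in which they differ. Let $B=h/\theta^2=h^{31}$. Tuples at distance more than $B$ have $K_t\le e^{-h/4}=o(\alpha)$.

Call $z$ *active* if $s(p,z)\ge\alpha$. By (2), the ball of radius $B$ around an active tuple has $\nu$-mass at least $\alpha/2$.

Choose $z^1,z^2,\dots$ greedily. At each step take a remaining active tuple of highest score, and discard all tuples within distance $2B$ of it. The balls of radius $B$ around the chosen tuples are disjoint, so there are at most $2/\alpha$ of them. Every active $z$ is within $2B$ of some $z^r$ with $s(p,z^r)\ge s(p,z)$.

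Declare a heavy slot $i$ exceptional if, for some $r$,
$$\nu\{z'\text{ within }3B\text{ of }z^r:\ z'_i\ne z^r_i\}>\alpha/10 .$$
For fixed $r$, these masses sum over the heavy slots to at most $3B$. So there are at most $60B/\alpha^2=60h^{41}$ exceptional slots.

Let $i$ be heavy and non-exceptional, and let $z$ be active and within $2B$ of $z^r$. The ball of radius $B$ around $z$ lies within $3B$ of $z^r$. So (2) gives two cases.

- If $z_i\ne z^r_i$, then $g_i(p,z)\le\alpha/5$. Such a $z$ does not affect $w_i$.
- If $z_i=z_i^r$, then $g_i(p,z)\ge s(p,z)-\alpha/5$. Hence $2g_i(p,z)>s(p,z)$.

Inactive tuples do not affect $w_i$ either. This proves the two displayed statements.

For the last claim, the ball of radius $B$ around $z^1$ has mass at least $\alpha/2$. At most $\alpha/5$ of this mass disagrees with $z^1$ on the given block. So some legal tuple agrees with $z^1$ on that block. □

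Write $\partial_i$ for $\partial/\partial t_i$. Let $V_i(p)=\max_a|\partial_{i'}w_i(p,a)|$ if $i$ is heavy, and $V_i(p)=0$ otherwise.

**Lemma 13.** *For almost every $p$, we have $\frac1d\sum_iV_i(p)=O(h^{-6})$.*

*Proof.* By Rademacher's theorem, we may assume that all the functions $s(\cdot,z)$ and $w_i(\cdot,a)$ defined at $p$ are differentiable there, and that $p$ is interior to their domains.

Let $i$ be heavy and non-exceptional. If $w_i(p,a)=\alpha$, then $p$ minimizes $w_i(\cdot,a)$, and the gradient vanishes. Otherwise $w_i(p,a)=s(p,z^r)$ for some $r$ with $z_i^r=a$. The strict inequality in Lemma 12 persists near $p$. So $w_i(\cdot,a)\ge s(\cdot,z^r)$ near $p$, with equality at $p$, and the two gradients coincide.

Thus $V_i(p)\le\sum_r|\partial_{i'}s(p,z^r)|$. For each $r$, Cauchy–Schwarz gives $\sum_i|\partial_is(p,z^r)|\le L\sqrt d$. Adding the exceptional slots,
$$\frac1d\sum_iV_i(p)\le\frac2\alpha\cdot\frac L{\sqrt d}+\frac{60h^{41}}d\cdot\frac{6L}\theta\le6h^{-7}+1080h^{-6}.\qquad□$$

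*Proof of Theorem 6(2).* The positions with a high score may be rare, so we weight positions by $W(p)=\exp(h^6H(p))$. All expectations below are over a uniform position $p$ and a uniform block $j$. Call an event $\mathcal B$ *negligible* if $\mathbb E[W\mathbf 1_{\mathcal B}]=o(\mathbb EW)$.

Let $p^i$ denote $p$ with $t_i$ set to 0, and let $I_i=\int_{-1}^1|\partial_iW|\,dt_i$. Since $\sum_i|\partial_iW|\le h^6L\sqrt d\,W$ almost everywhere,
$$\frac1d\sum_i\mathbb EI_i\le6h^{-6}\,\mathbb EW.\tag{3}$$

*The weight hardly depends on block $j$.* Let $W^\circ$ be the weight after setting both coordinates $t_i,t_{i'}$ of block $j$ to 0 and replacing $e_j$ by one fixed edge.

Setting $t_i$ to 0 changes $W$ by at most $I_i$. Next setting $t_{i'}$ to 0 changes it, in expectation, by at most $\mathbb E[I_{i'}\mid t_i\le0]\le2\mathbb EI_{i'}$. Here we use that $W$ depends only on $t^+$. Replacing $e_j$ then passes to a twin, which multiplies the weight by $1+o(1)$. By (3),
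$$\mathbb E|W-W^\circ|=o(\mathbb EW).\tag{4}$$

*Heavy blocks have high-scoring labels.* By Lemma 10(2), $\mathbb EW\ge\frac12h^{-2h}e^{h^2}$. On the other hand, $W\le e^{3h}$ when $H<3\alpha$. So the event $H<3\alpha$ is negligible.

Since $60h^{41}=o(N)$, Lemma 12 now shows the following outside a negligible event. If both slots of block $j$ are heavy, then there is a pair $(a,b)\in\Pi_{e_j}$ with $w_{2j-1}(p,a)\ge3\alpha$ and $w_{2j}(p,b)\ge3\alpha$.

*Scores survive the removal of the other endpoint.* Call a heavy slot $i$ *unstable* if $|w_i(p,a)-w_i(p^{i'},a)|>\alpha$ for some $a$. In that case $\int_{-1}^1V_i\,dt_{i'}>\alpha$. Also, $W(p)$ exceeds the minimum of $W$ on this line by at most $I_{i'}$. Therefore, almost everywhere,
$$W(p)\,\mathbf 1[i\text{ unstable}]\le I_{i'}+\alpha^{-1}\int_{-1}^1WV_i\,dt_{i'} .$$
By (3) and Lemma 13, the right side has average $O(h^{-1})\,\mathbb EW$ over $p$ and $i$. So it is negligible that block $j$ has an unstable slot.

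*The labeling.* Let $\mathcal W$ be the event that both slots of block $j$ are heavy and some $(a,b)\in\Pi_{e_j}$ satisfies
$$w_{2j-1}(p^{2j},a)\ge2\alpha,\qquad w_{2j}(p^{2j-1},b)\ge2\alpha .$$
We have shown that, outside a negligible event, $\mathcal W$ occurs whenever both slots are heavy. Both slots are heavy with probability $1/16$, independently of $W^\circ$. By (4),
$$\mathbb E[W^\circ\mathbf 1_{\mathcal W}]\ge\big(\tfrac1{16}-o(1)\big)\,\mathbb EW^\circ .$$
The weight $W^\circ$ does not depend on $e_j$. So we can fix $j$, $t$ and all the other edges in such a way that $\mathcal W$ holds for at least $1/17$ of the edges $e_j\in E$.

For each left vertex of $\Psi$, choose one incident edge to serve as $e_j$, and give the vertex the list $\{a:w_{2j-1}(p^{2j},a)>\alpha\}$. Different incident edges give twin positions $p^{2j}$. Hence this list contains every label that scores at least $2\alpha$ for any incident edge. Treat the right vertices symmetrically.

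By Lemma 11, every list has at most $3/\alpha$ labels. For at least $1/17$ of the edges, the two lists contain a satisfying pair. Choosing labels at random from the lists gives $\mathrm{val}(\Psi)\ge\alpha^2/153\ge h^{-11}$. □

## 4 An integrality gap for 3-coloring

We now turn to the exact coloring relaxation. The notation of Section 3 is no longer in force.

**Theorem 14.** *For all $k,q\ge2$ there is a graph $G$ on $n\le(kq)^{O(q)}$ vertices such that $3COL_k(G)$ is feasible and $\chi(G)>q$. In particular, $\chi(G)=\Omega(\log n/\log(k\log n))$.*

### 4.1 The graph

Let $N=60q$, and let $p$ be a prime with $N<p\le2N$. Take a 3-regular expander on $m=\Theta(kN)$ nodes and orient its edges. Give each edge a variable $y_e\in\{0,\dots,p-1\}$. Give each node $a$ the Tseitin equation
$$\sum_{e\ni a}\pm y_e\equiv b_a\pmod p,$$
with signs according to the orientation. Here $b_a=1$ at one node and $b_a=0$ at all the others. By Lemma 16 in Appendix A, we may choose $m$ so that this system has a $12kN$-local solution. Fix one.

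The *basic functions* are the variables $y_e$ and the carries $c_a=(\sum_{e\ni a}\pm y_e-b_a)/p$. On the supports of the local distributions they are integers of absolute value at most $p$.

A *phase* is an expression
$$\varphi=x+\sum_{l=1}^{4N}w_lg_l,$$
where the $g_l$ are basic functions and $x,w_l\in\mathbb R/\mathbb Z$. It involves at most $12N$ variables.

Let $D(\varphi,\varphi')$ be the largest distance in $\mathbb R/\mathbb Z$ between the values of two phases, over the support of their joint local distribution. Any three phases have a joint distribution, so $D$ is a pseudometric.

The vertices of $G$ are the phases whose coefficients are multiples of $1/Q$, where $Q=100(4Np+1)$. There are $(kq)^{O(q)}$ of them, and every phase is within $1/100$ of a vertex. Two vertices are adjacent if their values are at distance at least $1/3$ throughout the support.

Color $\varphi$ by the third of the circle that contains its value. In the local distributions, adjacent vertices always get different colors. Applying Lemma 2 to $G'$ and averaging the Gram matrix over permutations of the colors gives a solution of $3COL_k(G)$.

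### 4.2 The chromatic number

**Lemma 15.** *If $\chi(G)\le q$, then there are $D$-continuous complex functions $f_{c,j}$ on phases, for $c\in[q]$ and $j\in[60]$, which have no common zero and satisfy $f_{c,j}(\varphi+x)=e^{2\pi\iota jx}f_{c,j}(\varphi)$.*

*Proof.* Let $C_c$ be the $c$th color class, and put $h_c(\varphi)=\max(0,\frac1{12}-D(\varphi,C_c))$. Let $f_{c,j}(\varphi)$ be the $j$th Fourier coefficient of the function $x\mapsto h_c(\varphi+x)$. Continuity and the transformation rule are immediate.

Fix $\varphi$. Some color $c$ has $h_c(\varphi)>1/15$. Then $h_c(\varphi+\frac12)=0$, since otherwise $C_c$ would contain two adjacent vertices.

So $x\mapsto h_c(\varphi+x)$ is 1-Lipschitz and has oscillation at least $1/15$. It is at least $1/60$ away from its mean on an arc of length $1/30$, so its variance is at least $1/108000$. By Parseval's identity for the derivative, the frequencies $|j|>60$ contribute at most $(120\pi)^{-2}<1/108000$. Hence $f_{c,j}(\varphi)\ne0$ for some $j\in[60]$. □

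*Proof of Theorem 14.* We use standard properties of the Euler class [24].

Let $Y$ be the 2-complex with one vertex, one loop for each basic function, and one disc $D_a$ for each node. The disc is attached along the word $y_{e_1}^{\pm1}y_{e_2}^{\pm1}y_{e_3}^{\pm1}c_a^{-p}$ given by the equation at $a$. Each $y_e$ occurs once with each sign, so $\Sigma=\sum_aD_a$ is a cycle modulo $p$.

To the point $w\in\mathbb R/\mathbb Z$ of the loop $g$, assign the phase $wg$. This defines a phase $\varphi_0$ at every point of the 1-skeleton.

As we go around the boundary of $D_a$, the four coefficients trace a path $\gamma_a:[0,1]\to\mathbb R^4$ from $0$ to $r_a=(\pm1,\pm1,\pm1,-p)$. Extend the closed loop $\gamma_a(s)-sr_a$ continuously over the disc. This defines a phase $\varphi_a$ at every point of $D_a$. By the definition of $c_a$, on the boundary it is at $D$-distance zero from $\varphi_0-sb_a$.

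Form a circle bundle over $Y$ as follows. Take the trivial bundles over the 1-skeleton and over each disc. Above the boundary point $s$ of $D_a$, glue the fiber coordinate $x$ to $x-sb_a$. The Euler class $\eta$ of this bundle satisfies
$$\langle\eta,\Sigma\rangle\equiv\pm\sum_ab_a=\pm1\pmod p.$$
The maps $x+\varphi_0$ and $x+\varphi_a$ agree under the gluing. They define a $D$-continuous map from the bundle to phases, and this map commutes with rotation.

On $Y^N$, take the tensor product of the $N$ pulled-back circle bundles. Its Euler class is $\bar\eta=\eta_1+\dots+\eta_N$. Adding the $N$ phases gives a continuous map from this bundle to phases, which again commutes with rotation. Let $\mathcal L$ be the associated complex line bundle.

Suppose $\chi(G)\le q$. Then each $f_{c,j}$ of Lemma 15 gives a section of $\mathcal L^{-j}$. Together they form a nowhere-zero section of a direct sum of $N$ line bundles. The Euler class of this sum, which is $\pm(60!)^q\bar\eta^N$, must therefore vanish.

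However, $\eta_i^2=0$ because $Y$ is two-dimensional, so $\bar\eta^N=N!\,\eta_1\cdots\eta_N$. The Euler class thus evaluates on $\Sigma\times\dots\times\Sigma$ to $\pm(60!)^qN!$. This is nonzero modulo $p$, since $p>N$. The contradiction shows that $\chi(G)>q$. □

## A Local solutions for Tseitin equations

The argument below is that of [13, 29]. We include it because the bound must be uniform in $p$. For some constant $\beta>0$ and all large even $m$, there are 3-regular graphs on $m$ nodes with edge expansion at least $\beta$ [14].

**Lemma 16.** *On such a graph, the Tseitin equations modulo any prime $p$ have an $r$-local solution whenever $r<\beta m/16$.*

*Proof.* Let $g$ be an $\mathbb F_p$-valued function on the nodes. Combining the equations with coefficients $g$ gives $\partial g\cdot y=g\cdot b$. The vector $\partial g$ is supported on the edges across which $g$ changes.

Call $\lambda=\partial g$ *short* if its support has size at most $2r$. By expansion, the level sets of $g$ of size at most $m/2$ then contain at most $4r/\beta<m/4$ nodes in total. So a short $\lambda$ has a unique representative $g$ that vanishes on more than half the nodes, and this $g$ is nonzero on fewer than $m/4$ nodes. Set $v(\lambda)=g\cdot b$.

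The sum of two such representatives vanishes on more than half the nodes. Hence $v(\lambda+\lambda')=v(\lambda)+v(\lambda')$ whenever all three vectors are short.

Let $\mu_S$ be uniform on the assignments that satisfy $\lambda\cdot y=v(\lambda)$ for all short $\lambda$ supported in $S$. These conditions include the Tseitin equations within $S$. The Fourier coefficient of $\mu_S$ at $\lambda$ is $e^{2\pi\iota v(\lambda)/p}$ if $\lambda$ is short, and 0 otherwise. This does not depend on $S$, so the distributions are consistent.

On vectors with support of size at most $r$, the relation "$\lambda-\lambda'$ is short" is an equivalence relation. The moment matrix of the corresponding characters is block diagonal over its classes. By the additivity of $v$, each block is positive semidefinite of rank one. These characters span the indicators of all events on at most $r$ variables, so condition 3 of Definition 1 holds. □
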